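\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[algo2e,ruled]{algorithm2e}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\rmin}{r_{\mathrm{min}}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Lower Bounds for Matroid Intersection under Restricted Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
B\'erczi, Kir\'aly, Yamaguchi, and Yokoi showed that matroid intersection can often be solved without querying the two matroids separately. We study how efficient such algorithms can be, and whether they extend to more matroids.

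For the unweighted problem on $n$ elements under the common independence oracle, with one matroid an all-one partition matroid, we determine two complexity measures up to logarithmic factors. The number of queries is $\tilde\Theta(n^2)$, and the number of adaptive rounds of polynomially many queries is $\tilde\Theta(n)$. The lower bound on rounds holds already for arborescences. Both quantities are polynomially larger than with separate independence oracles.

We then consider linear optimization over the intersection of $k$ matroid polytopes, which takes polynomial time with separate oracles. The minimum rank oracle determines this linear program. Nevertheless, if $k-2$ is a prime power, then finding a solution within any fixed factor below $k-2$ of the optimum requires $2^{\Omega(n)}$ queries, while the greedy algorithm achieves the factor $k$. This holds even if all matroids but one are given explicitly. In that setting hardness begins exactly at $k=4$: we solve the program for three matroids in polynomial time when two of them have their own rank oracles.

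\bigskip
\noindent\textbf{Keywords:} Matroid intersection, Query complexity, Adaptivity, Common independence oracle, Minimum rank oracle
\end{abstract}

\section{Introduction}
\label{sec:intro}

By a theorem of Edmonds~\cite{edmonds}, the intersection of two matroid polytopes is integral, and a maximum-weight common independent set of two matroids can be found in polynomial time (see also~\cite{frank}). For three or more matroids the integer problem is NP-hard. Its linear relaxation remains tractable, however, and is a starting point for approximation algorithms~\cite{losz}. These results assume that each matroid has an oracle of its own.

B\'erczi, Kir\'aly, Yamaguchi, and Yokoi~\cite{bkyy} asked what can be done when a single oracle gives a combined answer for two matroids. They solved the weighted problem from the sum of the two ranks, and from their maximum together with a test for common independence. From the common independence test alone, they solved two special cases: the unweighted problem when one matroid is a partition matroid with all upper bounds equal to one (an \emph{all-one partition matroid}), and the weighted problem when one matroid is an elementary split matroid. For the oracle that returns the minimum of the two ranks, B\'ar\'asz et al.~\cite{barasz} solved the unweighted problem, and Oki~\cite{oki} recently solved the weighted one.

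Less is known on the negative side. The lower bounds for separate oracles carry over: deterministic algorithms need $\Omega(n\log n)$ independence queries on $n$ elements~\cite{bmnt}, and algorithms with polynomially many queries need $\tilde\Omega(n^{1/3})$ adaptive rounds~\cite{kuw,cck}. These bounds do not tell whether restricting the oracle costs anything. Exponential bounds are known for more general set functions, namely for minimizing $1/3$-submodular functions~\cite{berczifrank}, and for linear optimization under the minimum of a matroid rank function and a $2$-polymatroid rank function (\cite{barasz}; see also~\cite{oki}). We know of no earlier result that separates a restricted oracle from separate oracles for the problems studied below.

\paragraph{Our results}
We first ask how far the algorithms of~\cite{bkyy} for the common independence oracle can be improved. Their algorithm for partition matroids explores the exchangeability graph one layer at a time, although separate oracles would reveal this graph in one round. We show that no algorithm can be much more parallel. All our lower bounds hold for randomized algorithms.

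\begin{theorem}\label{thm:rounds}
Let $r\ge3$, $d\ge2$, and $Q\ge1$ be integers, and let $n=d(r-1)+1$. An algorithm that asks at most $Q$ common independence queries per round, and decides whether two matroids on $n$ elements have a common independent set of size $r$, needs more than
\[
\frac{r-2}{\lceil\log_d(3rQ)\rceil}
\]
rounds. This holds even if the common independent sets are the branchings of a digraph on $r+1$ vertices in which the head of every arc is known.
\end{theorem}

For $Q$ polynomial in $n$, the bound is $\Omega(n/\log n)$ when $d=2$, and $\Omega(r)$ when $d\ge r^{\varepsilon}$ for a fixed $\varepsilon>0$. With separate independence oracles, $O(n^{5/6})$ rounds suffice~\cite{blikstadtu}. Separate oracles also allow a randomized algorithm with $\tilde O(n^{7/4})$ queries~\cite{blikstad}. A simple example shows that this, too, is impossible in either of the two special cases above.

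\begin{theorem}\label{thm:queries}
Let $2\le r\le n$. Deciding whether two matroids on $n$ elements have a common independent set of size $r$ requires at least $\frac13\binom{n-r+2}{2}$ common independence queries, even if each matroid is both an all-one partition matroid and an elementary split matroid.
\end{theorem}

For partition matroids, we modify the search of~\cite{bkyy} so as to match both bounds, as functions of $n$, up to logarithmic factors.

\begin{theorem}\label{thm:upper}
Suppose that one of two matroids is an all-one partition matroid, whose classes need not be known. Then a maximum-cardinality common independent set, say of size $r$, can be found deterministically in polynomial time with $O(n^2+nr\log r)$ common independence queries. A second such algorithm uses $O(r\log r)$ rounds of polynomially many queries.
\end{theorem}

We next ask whether tractability under restricted oracles extends to $k\ge3$ matroids. The problem to consider is the linear relaxation, which we call \emph{fractional $k$-matroid intersection}, since separate oracles solve it for every $k$. Already for $k=3$, neither of the two oracle models that suffice for arbitrary matroids in~\cite{bkyy} determines its optimum (Proposition~\ref{prop:sum}). The minimum rank oracle does determine it, because it returns the right-hand side of any constraint. We show that this information cannot be used efficiently.

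\begin{theorem}\label{thm:min}
Fix a prime power $q$, an integer $k\ge q+2$, and $1\le\alpha<q$. Finding an $\alpha$-approximate solution of fractional $k$-matroid intersection requires $2^{\Omega(n)}$ minimum rank queries. This holds even if all weights are one, $k-1$ of the matroids are explicitly given all-one partition matroids, and the last one is an elementary split matroid.
\end{theorem}

The greedy algorithm finds a $k$-approximate solution with $n$ queries. Thus, when $k-2$ is a prime power, subexponentially many queries improve its ratio by at most $2$. By the prime number theorem, the best ratio is $(1-o(1))k$ in general. It is also hard to estimate the optimum value without producing a solution.

\begin{theorem}\label{thm:value}
Estimating the optimum of fractional $k$-matroid intersection with unit weights within a fixed factor $\alpha\ge1$ requires $2^{\Omega(n)}$ minimum rank queries in each of the following cases:
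\begin{enumerate}
\item[\rm(a)] $k=4$ and $\alpha<6/5$, even if three of the matroids are given explicitly;
\item[\rm(b)] $k\ge2q+2$ and $\alpha<q$ for a fixed prime power $q$.
\end{enumerate}
\end{theorem}

In these instances, three or more known matroids conceal a constraint of an unknown one. Our last result shows that two known matroids can never do so.

\begin{theorem}\label{thm:three}
Fractional $3$-matroid intersection with rational weights can be solved exactly in polynomial time, given rank oracles for two of the matroids and the minimum rank oracle for all three.
\end{theorem}

We do not settle the case in which all three matroids are accessible only through the minimum rank oracle.

\paragraph{Organization}
Section~\ref{sec:prelim} fixes the notation and the models. Section~\ref{sec:ci} treats the common independence oracle. The exponential lower bounds are proved in Section~\ref{sec:min}, and the algorithm for three matroids is given in Section~\ref{sec:three}.

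\section{Preliminaries}
\label{sec:prelim}

We use standard matroid terminology~\cite{oxley}. Let $\bM_i=(E,\cI_i)$, $i=1,\dots,k$, be loopless matroids with $|E|=n$, rank functions $r_i$, and closure operators $\cl_i$. We write $X+e$ and $X-e$ for $X\cup\{e\}$ and $X\setminus\{e\}$, $\chi_X$ for the incidence vector of $X$, and $x(X)$ for $\sum_{e\in X}x(e)$. In asymptotic bounds, $\log r$ stands for $\log(r+1)$.

An \textbf{all-one partition matroid} is given by a partition of $E$ into \textbf{classes}, and a set is independent if it has at most one element in each class. For $H\subseteq E$ and an integer $c\ge1$, let $\bM(H,c)$ be the matroid in which $X$ is independent if $|X\cap H|\le c$. The rank of $X$ in it is $|X|-\max\{0,|X\cap H|-c\}$. This is an elementary split matroid with at most one hyperedge~\cite{split}, and it is an all-one partition matroid if $c=1$.

On input $X\subseteq E$, the \textbf{common independence oracle} (\textsc{CI}) tells whether $X\in\bigcap_i\cI_i$. The \textbf{rank sum}, \textbf{maximum rank}, and \textbf{minimum rank oracles} (\textsc{Sum}, \textsc{Max}, and \textsc{Min}) return $\sum_ir_i(X)$, $\max_ir_i(X)$, and $\rmin(X)\coloneqq\min_ir_i(X)$, respectively. A \textbf{round} is a batch of queries chosen before any of them is answered.

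In the lower bounds, an algorithm must be correct with probability at least $2/3$ on every instance. Queries and rounds are counted in the worst case, and computation is free. Note that if such an algorithm is run on two instances with the same random bits, then it is correct on both with probability at least $1/3$.

Let $P_i\coloneqq\{\,x\in\RR_{\ge0}^E\mid x(X)\le r_i(X)\text{ for all }X\subseteq E\,\}$. Given $w\in\QQ_{\ge0}^E$, \textbf{fractional $k$-matroid intersection} asks to maximize $w\cdot x$ over
\[
P\coloneqq P_1\cap\dots\cap P_k=\{\,x\in\RR_{\ge0}^E\mid x(X)\le\rmin(X)\text{ for all }X\subseteq E\,\}.
\]
We denote the optimum by $\OPT$. An \textbf{$\alpha$-approximate solution} is a point $x\in P$ with $w\cdot x\ge\OPT/\alpha$. An \textbf{estimate within the factor $\alpha$} is a number in $[\OPT/\alpha,\OPT]$.

We recall the classical analysis of the greedy algorithm (cf.~\cite{kortehausmann}). It scans $E$ in nonincreasing order of weight and adds an element to its solution $I$ whenever \textsc{CI} permits. Every initial segment $L$ of this order is covered by the $k$ sets $\cl_i(I\cap L)$, so $x(L)\le k|I\cap L|$ for all $x\in P$. As $w$ is a nonnegative combination of the vectors $\chi_L$, the point $\chi_I$ is a $k$-approximate solution.

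We use the following three results.

\begin{theorem}[Edmonds~\cite{edmonds}; see also~\cite{frank}]\label{thm:edmonds}
For two matroids, $P_1\cap P_2$ is the convex hull of the incidence vectors of the common independent sets. Given both rank oracles, a maximum-weight common independent set can be found in polynomial time.
\end{theorem}

\begin{theorem}[Gr\"otschel, Lov\'asz, and Schrijver~{\cite[Chapters~6 and~10]{gls}}]\label{thm:gls}
Let a polytope in $\RR^n$ be defined by rational inequalities of encoding length at most $\varphi$ each. Given a separation oracle, one can find a point of the polytope that maximizes a given rational linear function, or conclude that the polytope is empty, in time polynomial in $n$, $\varphi$, and the encoding length of the function. A matroid polytope can be separated in polynomial time from a rank oracle.
\end{theorem}

\begin{lemma}[Hoeffding~\cite{hoeffding}]\label{lem:hoeffding}
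Let $Z$ be a sum of $T$ independent random variables, each ranging over an interval of length at most $g$, and let $\delta>0$. Each of the events $Z\ge\mathbb{E}Z+\delta T$ and $Z\le\mathbb{E}Z-\delta T$ has probability at most $\exp(-2\delta^2T/g^2)$.
\end{lemma}

\section{Two Matroids under Common Independence Oracle}
\label{sec:ci}

\subsection{Lower Bound on Rounds}

A \textbf{branching} of a digraph is a set of arcs that enters every vertex at most once and contains no directed cycle. Branchings are the common independent sets of the graphic matroid and the all-one partition matroid that groups the arcs by their heads.

We hide a Hamiltonian path so that a query learns about one of its arcs only if it contains all the arcs between that arc and the end of the path. Layers that must be uncovered in order are a standard source of lower bounds on rounds~\cite{kuw,cck}. The closest earlier bound is $\Omega(n/\log n)$ for minimizing general submodular functions~\cite{cgjs}.

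Take vertices $v_0,v_1,\dots,v_r$ and the arc set $E=\{t\}\cup E_1\cup\dots\cup E_{r-1}$. The arc $t$ goes from $v_1$ to $v_0$, and $E_i$ consists of $d$ arcs with head $v_i$. For $\kappa\in E_1\times\dots\times E_{r-1}$ and $0\le j\le r-1$, the digraph $D(\kappa,j)$ is obtained by choosing the tails as follows:
\begin{itemize}
\item for $i\le j$, the arc $\kappa_i$ has tail $v_{i+1}$;
\item every other arc of $E-t$ has tail $v_0$.
\end{itemize}
Thus $D(\kappa,j)$ depends only on $\kappa_1,\dots,\kappa_j$. In $D(\kappa,r-1)$, the path $\kappa_{r-1},\dots,\kappa_1,t$ is a branching of size $r$. In $D(\kappa,r-2)$ there is no such branching, because $v_r$ is isolated.

\begin{lemma}\label{lem:prefix}
Let $j\le j'$, and let $X$ be a branching in exactly one of $D(\kappa,j)$ and $D(\kappa,j')$. Then $|X\cap E_i|\le1$ for every $i$, and $\kappa_1,\dots,\kappa_{j+1}\in X$.
\end{lemma}

\begin{proof}
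The heads agree in the two digraphs, so $X$ enters every vertex at most once in both. Hence $X$ contains a directed cycle $C$ of one digraph that is not a directed cycle of the other. Some arc of $C$ has different tails in the two digraphs, so $\kappa_i\in C$ for some $i>j$. In both digraphs, no arc other than $\kappa_{h-1}$ leaves $v_h$ for $h\ge2$. After entering $v_i$, the cycle must therefore use $\kappa_{i-1},\dots,\kappa_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
Let $b\coloneqq\lceil\log_d(3rQ)\rceil$, and suppose that an algorithm uses $\rho\le(r-2)/b$ rounds. Fix its random bits and choose $\kappa$ uniformly at random. Consider an auxiliary run in which round $h$ is answered according to $D(\kappa,hb)$, for $h=1,\dots,\rho$. We stop this run if it exceeds the limits on rounds or queries.

The queries of round $h$ in this run depend only on $\kappa_1,\dots,\kappa_{(h-1)b}$. Call such a query \emph{lucky} if it has at most one arc in each $E_i$ and contains $\kappa_1,\dots,\kappa_{hb+1}$. Each query is lucky with probability at most $d^{-(b+1)}$. Hence a lucky query occurs with probability at most $\rho Qd^{-(b+1)}\le1/6$.

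Suppose that no query is lucky. As $hb\le r-2$, Lemma~\ref{lem:prefix} shows that every answer is correct for both $D(\kappa,r-2)$ and $D(\kappa,r-1)$. The algorithm then gives the same output on these two instances, and errs on one of them. So it is correct on both with probability at most $1/6<1/3$, a contradiction.
\end{proof}

Any choice of one arc from each $E_i$ is a branching of size $r-1$. The lower bound therefore applies already to a single augmentation.

\subsection{Lower Bound on Queries}

\begin{proof}[Proof of Theorem~\ref{thm:queries}]
Fix $H\subseteq E$ with $|H|=n-r+2$. If both matroids are $\bM(H,1)$, then the maximum size of a common independent set is $r-1$. For distinct $a,b\in H$, consider instead $\bM(H-a,1)$ and $\bM(H-b,1)$. A set $X$ is independent in both if and only if $|X\cap H|\le1$ or $X\cap H=\{a,b\}$, so the maximum size is $r$.

A query $X$ distinguishes the two instances only if $X\cap H=\{a,b\}$. Choose $\{a,b\}$ uniformly at random. An algorithm with $Q$ queries then behaves differently on the two instances with probability at most $Q/\binom{|H|}{2}$, and this must be at least $1/3$.
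\end{proof}

\subsection{Nearly Optimal Algorithms for Partition Matroids}

Let $\bM_1$ be an all-one partition matroid, and let $r$ be the maximum size of a common independent set. For distinct elements, write $x\sim y$ if $\{x,y\}\notin\cI_1\cap\cI_2$, that is, if they are parallel in at least one matroid. We first determine this relation by one round of $\binom n2$ queries.

Algorithm~\ref{alg:search} is a variant of \textsc{EmulatingBFS} from~\cite{bkyy}, from which we take the idea of extending the search along dependent pairs. The new point is that a successful search never gives up a class of $\bM_1$, wherever it starts. It will thus suffice to start one search from each element during the whole algorithm.

\begin{algorithm2e}[ht]
\caption{\textsc{Search}$[I,s]$}\label{alg:search}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{The oracle \textsc{CI}, the relation $\sim$, a set $I\in\cI_1\cap\cI_2$, and $s\in E\setminus I$.}
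\Output{A common independent set of size $|I|+1$, or \emph{``No''}.}
Let level $0$ consist of the set $K_0\coloneqq I+s$. All elements of $K_0$ are unmarked.

For $\ell=0,1,\dots$, as long as level $\ell$ is nonempty, \emph{scan} each set $K$ of level $\ell$ as follows.

\quad(i) If $K\in\cI_1\cap\cI_2$, return $K$.

\quad(ii) For each unmarked $y\in K_0$ with $K-y\in\cI_1\cap\cI_2$, mark $y$, and add $K-y+x$ to level $\ell+1$ for each $x\in E\setminus(K_0\cup K)$ with $x\sim y$.

Return \emph{``No''}.
\end{algorithm2e}

Every scanned set $K$ has size $|I|+1$ and contains all unmarked elements of $K_0$. It arises by adding one element, its \textbf{newest element}, to a common independent set. So $K$ contains at most one circuit of each matroid, and such a circuit contains the newest element. In particular, the following holds.
\begin{itemize}
\item[$(*)$] If $K\in\cI_1\setminus\cI_2$ and $C$ is its circuit in $\bM_2$, then all of $C\cap K_0$ is marked after the scan of $K$.
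\end{itemize}
Call $K$ \textbf{idle} if its scan neither returns $K$ nor marks an element.

\begin{lemma}\label{lem:idle}
Let $K'=K-y+x$ be a scanned set generated from $K$. If $K\in\cI_1$ and $x,y$ are not parallel in $\bM_1$, then $K'$ is idle. Otherwise $K\subseteq\cl_1(K')$. Consequently, a returned set meets every class that $I+s$ meets.
\end{lemma}

\begin{proof}
In the first case, $K$ contains a circuit $C$ of $\bM_2$ with $y\in C$, and $x$ is parallel to $y$ in $\bM_2$. So $C-y+x\subseteq K'$ is dependent in $\bM_2$. By $(*)$ it contains no unmarked element of $K_0$ when $K'$ is scanned, and hence $K'$ is idle.

Otherwise, either $x$ is parallel to $y$ in $\bM_1$, or $K\notin\cI_1$ while $K-y\in\cI_1$. In both cases $y\in\cl_1(K')$. Idle sets generate nothing, so by induction every scanned set that is not idle spans $K_0$ in $\bM_1$.
\end{proof}

Let $R_\ell$ be the set of elements marked in levels $0,\dots,\ell$, where levels may be empty, and let $R_{-1}\coloneqq\emptyset$.

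\begin{lemma}\label{lem:span}
Suppose that $I+s\in\cI_1$ and that no set is returned in levels $0,\dots,\ell$. Then $s\in R_0$ and $\cl_1(R_{\ell-1})+s\subseteq\cl_2(R_\ell-s)$.
\end{lemma}

\begin{proof}
The element $s$ is marked in level $0$, as $K_0-s=I$. Call a generated set \emph{regular} if it arises from $K_0$ only by exchanges of elements parallel in $\bM_1$; this includes $K_0$. Regular sets belong to $\cI_1$. By Lemma~\ref{lem:idle} and induction, every scanned set that is not idle is regular.

We claim that $K\setminus I\subseteq\cl_2(R_\ell-s)$ for every regular $K$ of level at most $\ell$. By induction on the level, it suffices to consider the newest element $x$ of $K$. Let $C\ni x$ be the circuit of $\bM_2$ in $K$. We have $C\cap I\subseteq R_\ell-s$ by $(*)$, and the other elements of $C-x$ lie in $\cl_2(R_\ell-s)$ by induction. This proves the claim. For $K=K_0$ it gives $s\in\cl_2(R_\ell-s)$, and so $R_\ell\subseteq\cl_2(R_\ell-s)$.

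It remains to consider an element $x\ne y$ in the class of some $y\in R_{\ell-1}$. The element $y$ was marked in the scan of a regular set $K$ of level at most $\ell-1$. Both $K_0$ and $K$ belong to $\cI_1$ and contain $y$, so neither contains $x$. Hence $K-y+x$ is a regular set of level at most $\ell$, and the claim applies to $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Few queries.} Start with $I=\emptyset$ and consider each $s\in E$ once. If $s\notin I$, call \textsc{Search}$[I,s]$, and replace $I$ by the returned set if there is one.

Call a collection of classes \emph{coverable} if some common independent set meets all of them. The coverable collections are the independent sets of a matroid of rank $r$, namely the matroid induced from $\bM_2$ across the bipartite graph that joins each class to its elements~\cite[Section~11.2]{oxley}. So it suffices to show that the classes met by the final set $I^*$ form a maximal coverable collection.

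Suppose that $I^*$ misses the class of $s$, and let $I$ be the current set when $s$ was considered. By Lemma~\ref{lem:idle}, the collection of classes met by the current set only grows. Hence $I+s\in\cI_1$, and the search from $s$ returned \emph{``No''}. Let $R$ be its final set of marked elements. By Lemma~\ref{lem:span} for large $\ell$, the union of the $|R|$ classes met by $R$ has rank at most $|R|-1$ in $\bM_2$. These classes are therefore not coverable. They are all met by $I^*+s$, which proves maximality.

We count the queries of one search. An element $x\notin K_0$ satisfies $x\sim y$ for at most three $y\in K_0$: for $s$, and for one element of $I$ per matroid. So at most $3n+1$ sets are scanned. If $K$ contains a pair related by $\sim$, then only these two elements need to be tested in step~(ii). Otherwise $K\in\cI_1$. If $K$ is not returned, then $K\setminus W$ is a common independent set exactly when $W$ meets the circuit of $\bM_2$ in $K$. Binary search thus finds each element to be marked with $O(\log r)$ queries, and one more query confirms that none is left. At most $r+1$ elements are marked, so a search takes $O(n+r\log r)$ queries. The total is $O(n^2+nr\log r)$.

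\smallskip
\emph{Few rounds.} Given $I$, run \textsc{Search}$[I,s]$ for all $s\notin I$ simultaneously, and update $I$ as soon as one search succeeds. Each level takes one round, in which we query all its sets $K$ and all the sets $K-y$. We bound the number of levels by a growth argument in the style of Cunningham~\cite{cunningham}.

Suppose that $|I|<r$ and that no search succeeds in levels $0,\dots,\ell$. Let $S\coloneqq E\setminus\cl_1(I)$, and let $Y_h\subseteq I$ be the union of the sets $R_h-s$ over the searches from $s\in S$. For $0\le h\le\ell$, Lemma~\ref{lem:span} shows that $Z_h\coloneqq S\cup\cl_1(Y_{h-1})$ is contained in $\cl_2(Y_h)$. Also $E\setminus Z_h=\cl_1(I\setminus Y_{h-1})$. Therefore
\[
r\le r_2(Z_h)+r_1(E\setminus Z_h)\le|Y_h|+|I|-|Y_{h-1}|.
\]
Summing over $h$ gives $(\ell+1)(r-|I|)\le|Y_\ell|\le|I|$. So the augmentation takes at most $r/(r-|I|)$ rounds. When $|I|=r$, all searches fail within $r+2$ levels, since every nonempty level except the last marks an element. The total number of rounds is at most $r+3+\sum_{j=1}^rr/j=O(r\log r)$.
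\end{proof}

\section{Four or More Matroids under Minimum Rank Oracle}
\label{sec:min}

We first record why the two general oracle models of~\cite{bkyy} do not extend beyond two matroids, however many queries are allowed.

\begin{proposition}\label{prop:sum}
Let all weights be one. For odd $k\ge3$, the oracle \textsc{Sum} does not determine $\OPT$ within any factor below $(k+1)/2$. For $k=3$, the oracles \textsc{CI} and \textsc{Max} together do not determine it within any factor below $2$.
\end{proposition}

\begin{proof}
Let $|E|=k+1$. Decompose the complete graph on $E$ into $k$ perfect matchings, and regard each as an all-one partition matroid with classes of size two. Then $\OPT=(k+1)/2$, and the rank sum of $X$ is $k|X|-\binom{|X|}{2}$. The uniform matroids of ranks $1,\dots,k$ have the same rank sum, and their optimum is $1$.

For $k=3$, the three partition matroids have maximum rank $\min\{|X|,2\}$ on every $X$, and their common independent sets are the sets of size at most one. The same holds for the uniform matroids of ranks $1,2,2$, whose optimum is $1$.
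\end{proof}

\subsection{Concealing a Constraint}

We turn an integrality gap of $m$ matroids into a query lower bound for $m+1$ matroids. Planting a random set of low rank, which fixed queries miss by concentration, is a known technique; see Svitkina and Fleischer~\cite{sf}. Here the planted set would be easy to find with a rank oracle for its own matroid. It is concealed because, with high probability, one of the other matroids has rank at least as small on the queried set.

Fix loopless matroids $\bN_1,\dots,\bN_m$ on a set $G$ of size $g\ge1$. Let $\nu$ be the maximum size of a common independent set, and let $\tau\ge\nu$ be the fractional optimum for unit weights. Let $E$ be the union of disjoint copies $G_1,\dots,G_T$ of $G$, so that $n=gT$. For $i\le m$, let $\bM_i$ be the direct sum of the copies of $\bN_i$. These $m$ matroids are known to the algorithm. For $X\subseteq E$, put
\[
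a_t(X)\coloneqq\max\{0,|X\cap G_t|-\nu\}\qquad(t=1,\dots,T).
\]

\begin{lemma}\label{lem:deficit}
For every $X\subseteq E$, we have $\min_{i\le m}r_i(X)\le|X|-\frac1m\sum_ta_t(X)$.
\end{lemma}

\begin{proof}
Let $X_t\coloneqq X\cap G_t$, and choose a basis of $X_t$ in each of the $m$ matroids. The intersection of these bases is a common independent set, so it has at most $\nu$ elements. Hence $\sum_{i\le m}(|X_t|-r_i(X_t))\ge a_t(X)$. Sum this over $t$ and average over $i$.
\end{proof}

Fix $0<\sigma\le1/m$ and $\delta>0$, assume that $\delta T\ge1$, and put $p\coloneqq\exp(-2\delta^2T/g^2)$. For $A\subseteq\{1,\dots,T\}$, define
\[
S_A\coloneqq\bigcup_{t\in A}G_t,\qquad c_A\coloneqq\nu|A|+\lceil\delta T\rceil,\qquad\bM_A\coloneqq\bM(S_A,c_A),
\]
and let $r_A$ be the rank function of $\bM_A$. Call $A$ \textbf{$\sigma$-random} if it contains each index independently with probability $\sigma$.

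\begin{lemma}\label{lem:invisible}
Let $X\subseteq E$ be fixed and let $A$ be $\sigma$-random. With probability at least $1-p$, we have $r_A(X)\ge\min_{i\le m}r_i(X)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:hoeffding}, with probability at least $1-p$ we have $\sum_{t\in A}a_t(X)\le\sigma\sum_ta_t(X)+\delta T$. In this case,
\[
|X\cap S_A|-c_A\le\sum_{t\in A}a_t(X)-\delta T\le\frac1m\sum_ta_t(X).
\]
So $r_A(X)\ge|X|-\frac1m\sum_ta_t(X)$, and Lemma~\ref{lem:deficit} completes the proof.
\end{proof}

\subsection{Hardness of Approximation}

All weights are one in this subsection. The constants in $\Omega(\cdot)$ depend on $\alpha$ and on $\bN_1,\dots,\bN_m$.

\begin{lemma}\label{lem:search}
Let $1\le\alpha<\tau/\nu$. For a suitable $\delta$, finding an $\alpha$-approximate solution for the instances $(\bM_1,\dots,\bM_m,\bM_A)$ requires $2^{\Omega(n)}$ queries to \textsc{Min}.
\end{lemma}

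\begin{proof}
Choose first $\sigma$ and then $\delta$ so small that
\begin{equation}\label{eq:parameters}
\alpha(\nu+3\delta/\sigma)<\tau(1-\sigma-\delta).
\end{equation}
Take an algorithm with $Q$ queries and fix its random bits. Let $x$ be its output for $A=\emptyset$, where $\bM_A$ is the free matroid. Now let $A$ be $\sigma$-random. By Lemma~\ref{lem:invisible}, the algorithm receives the same answers, and outputs $x$, except with probability at most $Qp$. We show that $x$ is an $\alpha$-approximate solution with probability at most $p$. We may assume that $x\in[0,1]^E$.

Suppose that $x(E)\ge(\nu+3\delta/\sigma)T$. Then
\[
x(S_A)-\nu|A|=\sum_{t\in A}\bigl(x(G_t)-\nu\bigr)
\]
has expectation at least $3\delta T$. By Lemma~\ref{lem:hoeffding}, it exceeds $2\delta T\ge\lceil\delta T\rceil$ with probability at least $1-p$. In that event $x(S_A)>c_A$, so $x$ is infeasible.

Suppose instead that $x(E)<(\nu+3\delta/\sigma)T$. With probability at least $1-p$ we have $|A|\le(\sigma+\delta)T$. Taking an optimal fractional solution on every $G_t$ with $t\notin A$, and zero on $S_A$, then shows that $\OPT\ge\tau(1-\sigma-\delta)T$. By~\eqref{eq:parameters}, this exceeds $\alpha\,x(E)$.

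Averaging over the random bits gives $(Q+1)p\ge2/3$, and so $Q=2^{\Omega(n)}$.
\end{proof}

\begin{lemma}\label{lem:estimate}
Let $1\le h\le m$, let $\tau'\coloneqq\tau-(\tau-\nu)h/m$, and let $1\le\alpha<\tau/\tau'$. Estimating $\OPT$ within the factor $\alpha$, for instances consisting of $\bM_1,\dots,\bM_m$ and $h$ further matroids, requires $2^{\Omega(n)}$ queries to \textsc{Min}.
\end{lemma}

\begin{proof}
In the first instance the further matroids are free, so $\OPT=\tau T$. For the second, color the indices $1,\dots,T$ independently and uniformly with $m$ colors. Let $A_j$ be the set of indices of color $j$, and use $\bM_{A_1},\dots,\bM_{A_h}$. Each $A_j$ is $(1/m)$-random. By Lemma~\ref{lem:invisible}, an algorithm with $Q$ queries gives the same output on both instances except with probability at most $hQp$.

Put $u\coloneqq\sum_{j\le h}|A_j|$. With probability at least $1-p$ we have $u\ge(h/m-\delta)T$. The optimum of the second instance is then at most
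\[
\tau(T-u)+\sum_{j\le h}c_{A_j}\le\tau T-(\tau-\nu)u+2h\delta T\le\bigl(\tau'+(\tau+2h)\delta\bigr)T.
\]
For small $\delta$ this is less than $\tau T/\alpha$, so no estimate is valid for both instances. Hence $(hQ+1)p\ge1/3$.
\end{proof}

It remains to supply an integrality gap. We use the standard example from finite planes (cf.~\cite{furedi}).

\begin{proof}[Proof of Theorems~\ref{thm:min} and~\ref{thm:value}]
Let $G=\mathbb{F}_q^2$ and $m=q+1$. For each of the $q+1$ directions, take the all-one partition matroid whose classes are the lines in that direction. Any two points lie on a line, so $\nu=1$. Each matroid has rank $q$, and the constant vector $1/q$ is feasible, so $\tau=q$.

Lemma~\ref{lem:search} proves Theorem~\ref{thm:min} for $k=q+2$. Lemma~\ref{lem:estimate} with $q=2$ and $h=1$ has $\tau/\tau'=6/5$, which proves Theorem~\ref{thm:value}(a). With $h=q+1$ it has $\tau/\tau'=q$, which proves part~(b) for $k=2q+2$. For larger $k$, add free matroids. These are all-one partition matroids, and they change neither $\rmin$ nor $P$.
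\end{proof}

If $k\ge q+3$, then one of the matroids in the proof of Theorem~\ref{thm:min} is free, and \textsc{Max} always answers $|X|$. Since \textsc{Min} simulates \textsc{CI}, the theorem then holds even if all three oracles are available.

\section{Three Matroids with Two Known Rank Functions}
\label{sec:three}

In this section $k=3$, and we have oracles for $r_1$, $r_2$, and $\rmin$. These reveal $r_3(X)$ when it is smaller than both $r_1(X)$ and $r_2(X)$, and otherwise give only a lower bound. So we cannot run the greedy algorithm on $\bM_3$. The following substitute will be enough for separation.

\begin{lemma}\label{lem:certificate}
Given rational vectors $x\in P_1\cap P_2$ and $y\ge0$, one can find in polynomial time either a set $L$ with $x(L)>\rmin(L)$, or a set $J\in\cI_3$ with $y(J)\ge y\cdot x$.
\end{lemma}

Order the elements as $e_1,\dots,e_n$ with $y(e_1)\ge\dots\ge y(e_n)$, and put
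\[
L_j\coloneqq\{e_1,\dots,e_j\},\qquad b_j\coloneqq\rmin(L_j),\qquad E_{ij}\coloneqq L_j\setminus L_i.
\]
Call an index $i$ \textbf{exposed} if $i=0$ or $b_i<\min\{r_1(L_i),r_2(L_i)\}$. In that case $r_3(L_i)=b_i$. We will cut the order at exposed indices and treat the resulting intervals separately.

\subsection{Solving One Interval}

For $i<j$ and $a\in\{1,2\}$, let $\bM_a^{ij}$ be the matroid on $E_{ij}$ with rank function
\[
Z\longmapsto\min\{\,|Z|,\ b_j-b_i,\ r_a(L_i\cup Z)-b_i\,\}.
\]
It is obtained from the minor $(\bM_a/L_i)|E_{ij}$ by taking the union with a uniform matroid of rank $\min\{r_a(L_i)-b_i,\,j-i\}$, and then truncating at $b_j-b_i$. Its rank function can be evaluated with our oracles. Let $P^{ij}$ be the intersection of the polytopes of $\bM_1^{ij}$ and $\bM_2^{ij}$. It consists of the vectors $z\in[0,1]^{E_{ij}}$ with $z(E_{ij})\le b_j-b_i$ and
\begin{equation}\label{eq:interval}
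b_i+z(Z)\le r_a(L_i\cup Z)\qquad(Z\subseteq E_{ij},\ a=1,2).
\end{equation}
We say that $z\in P^{ij}$ \textbf{fits} if $b_i+z(E_{il})\le b_l$ for all $l$ with $i<l\le j$.

\begin{lemma}\label{lem:climb}
Let $i$ be exposed, and let $Y\subseteq E_{ij}$ be such that $\chi_Y\in P^{ij}$ fits. Then one can find in polynomial time a set $J\subseteq E_{ij}$ that is independent in $\bM_3/L_i$ and satisfies $y(J)\ge y(Y)$.
\end{lemma}

\begin{proof}
List $Y$ as $f_1,\dots,f_{|Y|}$ in the chosen order. We find elements $f'_1,\dots,f'_{|Y|}$ of $E_{ij}$ with $y(f'_t)\ge y(f_t)$. Writing $W_t\coloneqq L_i\cup\{f_1,f'_1,\dots,f_t,f'_t\}$, we maintain
\[
r_3(W_t)=r_3(L_i\cup\{f'_1,\dots,f'_t\})=b_i+t.
\]
This holds for $t=0$ because $i$ is exposed.

Consider step $t\ge1$, and let $f_t=e_l$. By~\eqref{eq:interval}, every set $W\supseteq W_{t-1}+f_t$ has rank at least $b_i+t$ in both $\bM_1$ and $\bM_2$. For these sets,
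\[
r_3(W)\ge b_i+t\quad\Longleftrightarrow\quad\rmin(W)\ge b_i+t,
\]
so one query decides the condition on the left.

If $r_3(W_{t-1}+f_t)\ge b_i+t$, take $f'_t\coloneqq f_t$. Otherwise $f_t\in\cl_3(W_{t-1})$. Since $\chi_Y$ fits, we have $r_3(L_l)\ge b_l\ge b_i+t$. Hence some $e\in E_{il}$ lies outside $\cl_3(W_{t-1})$. We find one by querying the sets $W_{t-1}+f_t+e$, and take $f'_t\coloneqq e$. In both cases $y(f'_t)\ge y(f_t)$ and the invariant is preserved. Finally, let $J\coloneqq\{f'_1,\dots,f'_{|Y|}\}$.
\end{proof}

\subsection{Splitting into Intervals}

An optimal vertex of $P^{ij}$ need not fit. If it does not, Algorithm~\ref{alg:split} moves a fitting point towards the vertex until one of the fitting inequalities becomes tight, and cuts the interval there.

\begin{algorithm2e}[ht]
\caption{\textsc{Split}$[i,j,z]$}\label{alg:split}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
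\Input{An exposed index $i$, an index $j>i$, and a rational point $z\in P^{ij}$ that fits.}
\Output{A set $J\subseteq E_{ij}$ that is independent in $\bM_3/L_i$, with $y(J)\ge y\cdot z$.}
1. Find a common independent set $Y$ of $\bM_1^{ij}$ and $\bM_2^{ij}$ that maximizes $y(Y)$.

2. If $\chi_Y$ fits, return the set given by Lemma~\ref{lem:climb}.

3. Take the largest $\lambda\in[0,1)$ such that $z'\coloneqq(1-\lambda)z+\lambda\chi_Y$ fits, and an index $l$ with $b_i+z'(E_{il})=b_l<b_i+|Y\cap E_{il}|$.

4. Return the union of \textsc{Split}$[i,l,z'|_{E_{il}}]$ and \textsc{Split}$[l,j,z'|_{E_{lj}}]$.
\end{algorithm2e}

\begin{lemma}\label{lem:split}
Algorithm~\ref{alg:split} is correct and runs in polynomial time.
\end{lemma}

\begin{proof}
We use induction on $j-i$. By Theorem~\ref{thm:edmonds}, we have $y(Y)\ge y\cdot z$. Hence Step~2 is correct. In Step~3, the index $l$ exists by the maximality of $\lambda$, and we have $z'\in P^{ij}$ and $y\cdot z'\ge y\cdot z$. Since $|Y|\le b_j-b_i$, we have $i<l<j$. The index $l$ is exposed, because~\eqref{eq:interval} for $\chi_Y$ gives
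\[
r_a(L_l)\ge b_i+|Y\cap E_{il}|>b_l\qquad(a=1,2).
\]

The restriction of $z'$ to $E_{il}$ lies in $P^{il}$ and fits, directly from the definitions. For the other restriction we use the equality $b_l=b_i+z'(E_{il})$. For $Z\subseteq E_{lj}$ and $l<h\le j$, it yields
\begin{align*}
b_l+z'(Z)&=b_i+z'(E_{il}\cup Z)\le r_a(L_l\cup Z),\\
b_l+z'(E_{lh})&=b_i+z'(E_{ih})\le b_h.
\end{align*}
So this restriction lies in $P^{lj}$ and fits, and both recursive calls are valid.

Let $J'$ and $J''$ be their outputs. Then $y(J'\cup J'')\ge y\cdot z'\ge y\cdot z$. The set $J''$ is independent in $\bM_3/L_l$, and hence in $\bM_3/(L_i\cup J')$, as $L_i\cup J'\subseteq L_l$. Therefore $J'\cup J''$ is independent in $\bM_3/L_i$.

There are fewer than $2n$ calls in total. To bound the numbers, write $z=u/D$ with an integer vector $u$ and a positive integer $D$. Put $\beta\coloneqq b_l-b_i$ and $\gamma\coloneqq|Y\cap E_{il}|$. Then
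\[
z'=\frac{(\gamma-\beta)\,u+(\beta D-u(E_{il}))\,\chi_Y}{\gamma D-u(E_{il})}.
\]
So the common denominator grows by a factor of at most $n$ at each level of the recursion, whose depth is at most $n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:certificate}]
If $x(L_j)>b_j$ for some $j$, return $L_j$. Otherwise $x$ lies in $P^{0n}$ and fits, and we return \textsc{Split}$[0,n,x]$.
\end{proof}

\subsection{Separation and Optimization}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
By Theorem~\ref{thm:gls}, it suffices to solve the separation problem for $P$ and a rational point $x$. As $P_1$ and $P_2$ can be separated, we may assume that $x\in P_1\cap P_2$. Let $D$ be a common denominator of the entries of $x$, and consider the polytope
\[
K\coloneqq\{\,y\in[0,1]^E\mid y\cdot x-y(J)\ge1/D\ \text{ for all }J\in\cI_3\,\}.
\]
If $x(S)>r_3(S)$ for some $S$, then $\chi_S\in K$. So $K=\emptyset$ implies $x\in P$.

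We apply Theorem~\ref{thm:gls} to $K$ with the zero objective, and answer each separation query $y$ as follows. If $y\notin[0,1]^E$, we return a violated bound. Otherwise we apply Lemma~\ref{lem:certificate}. If it gives a set $L$, then the constraint of $L$ separates $x$ from $P$, and we stop. If it gives a set $J$, then $y$ violates the inequality of $K$ that belongs to $J$, and we return this inequality.

All these answers are valid for $K$. Unless we stop early, the method therefore ends in polynomial time with one of two outcomes. If it reports that $K$ is empty, then $x\in P$. If it outputs $y\in K$, then Lemma~\ref{lem:certificate} applied to $y$ must give a set $L$, which separates $x$ from $P$.
\end{proof}

\section{Concluding Remarks}

For the all-one partition case of~\cite{bkyy}, Theorems~\ref{thm:rounds}--\ref{thm:upper} determine the worst-case numbers of queries and of rounds up to logarithmic factors. For fractional intersection under the minimum rank oracle, with all matroids but one also accessible separately, Theorems~\ref{thm:min} and~\ref{thm:three} place the boundary of tractability between three and four matroids.

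Algorithm~\ref{alg:split} uses $r_1$ and $r_2$ to ensure that a failure of $\rmin$ to increase is caused by $\bM_3$. We do not know how to do without them.

\begin{question}
Can fractional $3$-matroid intersection be solved in polynomial time from the minimum rank oracle alone?
\end{question}

\begin{question}
If $k-2$ is a prime power, can a $(k-2)$-approximate solution of fractional $k$-matroid intersection be found with polynomially many minimum rank queries?
\end{question}

\begin{thebibliography}{99}

\bibitem{barasz}
M.~B\'ar\'asz, K.~B\'erczi, T.~Kir\'aly, T.~Oki, Y.~Yamaguchi, and Y.~Yokoi.
Matroid intersection under minimum rank oracle. arXiv:2407.03229.

\bibitem{berczifrank}
K.~B\'erczi and A.~Frank.
Variations for Lov\'asz' submodular ideas. In \emph{Building Bridges}. Springer, 2008.

\bibitem{split}
K.~B\'erczi, T.~Kir\'aly, T.~Schwarcz, Y.~Yamaguchi, and Y.~Yokoi.
Hypergraph characterization of split matroids. \emph{J. Combin. Theory Ser. A}, 194:105697, 2023.

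\bibitem{bkyy}
K.~B\'erczi, T.~Kir\'aly, Y.~Yamaguchi, and Y.~Yokoi.
Matroid intersection under restricted oracles. arXiv:2209.14516.

\bibitem{blikstad}
J.~Blikstad.
Breaking $O(nr)$ for matroid intersection. In \emph{Proc. ICALP}, 2021.

\bibitem{bmnt}
J.~Blikstad, S.~Mukhopadhyay, D.~Nanongkai, and T.-W. Tu.
Fast algorithms via dynamic-oracle matroids. In \emph{Proc. STOC}, 2023.

\bibitem{blikstadtu}
J.~Blikstad and T.-W. Tu.
Efficient matroid intersection via a batch-update auction algorithm. arXiv:2410.14901.

\bibitem{cck}
D.~Chakrabarty, Y.~Chen, and S.~Khanna.
A polynomial lower bound on the number of rounds for parallel submodular function minimization and matroid intersection. arXiv:2111.07474.

\bibitem{cgjs}
D.~Chakrabarty, A.~Graur, H.~Jiang, and A.~Sidford.
Improved lower bounds for submodular function minimization. In \emph{Proc. FOCS}, 2022.

\bibitem{cunningham}
W.~H. Cunningham.
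Improved bounds for matroid partition and intersection algorithms. \emph{SIAM J. Comput.}, 15(4):948--957, 1986.

\bibitem{edmonds}
J.~Edmonds.
Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, pages 69--87. Gordon and Breach, 1970.

\bibitem{frank}
A.~Frank.
A weighted matroid intersection algorithm. \emph{J. Algorithms}, 2(4):328--336, 1981.

\bibitem{furedi}
Z.~F\"uredi.
Maximum degree and fractional matchings in uniform hypergraphs. \emph{Combinatorica}, 1:155--162, 1981.

\bibitem{gls}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{kuw}
R.~M. Karp, E.~Upfal, and A.~Wigderson.
The complexity of parallel computation on matroids. In \emph{Proc. FOCS}, pages 541--550, 1985.

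\bibitem{kortehausmann}
B.~Korte and D.~Hausmann.
An analysis of the greedy heuristic for independence systems. \emph{Ann. Discrete Math.}, 2:65--74, 1978.

\bibitem{losz}
A.~Linhares, N.~Olver, C.~Swamy, and R.~Zenklusen.
Approximate multi-matroid intersection via iterative refinement. arXiv:1811.09027.

\bibitem{oki}
T.~Oki.
Weighted matroid intersection under minimum rank oracle. arXiv:2611.10701.

\bibitem{oxley}
J.~Oxley.
\emph{Matroid Theory}, second edition. Oxford University Press, 2011.

\bibitem{sf}
Z.~Svitkina and L.~Fleischer.
Submodular approximation: Sampling-based algorithms and lower bounds. \emph{SIAM J. Comput.}, 40(6):1715--1737, 2011.

\end{thebibliography}

\end{document}
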